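# Decentralised Tracking by Linear Multi-Robot Systems at One Hop per Step: The Optimal Competitive Ratio up to Constant Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of robots must follow private targets that move arbitrarily and must keep neighbours close, while information crosses one link per control step. We determine, up to constant factors, how much such a team must lose against a central planner that knows the future. The robots start from rest and come from a fixed finite catalogue of controllable linear models satisfying the regulator rank condition. They pay smooth strongly convex tracking costs, a movement cost, and a disagreement cost of weight $\beta$. On every connected graph, the optimal competitive ratio is within constant factors of the largest value of $O(\log N)$ static semidefinite programmes, where $N$ is the number of robots. The constants do not depend on $N$, $\beta$ or the graph. Now let the degrees be bounded, let $\beta\ge1$, and let every robot pay for the $\nu$-th difference of its motion. Then an explicit protocol that broadcasts $\nu+1$ vectors per step has ratio $O(\beta^{\nu/(\nu+1)})$ for any number of robots. On rings and fixed-dimensional grids of diameter $D$, the optimal ratio is $\Theta(\min\{D^{2\nu},\beta^{\nu/(\nu+1)}\})$. On expanders it is $\Theta(\min\{D,\log 2\beta\}^{2\nu})$. The lower bounds cover nonlinear and randomised protocols with unlimited messages.

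**Keywords:** Cooperative Control, Distributed Optimisation, Competitive Analysis, Multi-robot Systems, Output Regulation

## 1 Introduction

Distributed optimisation lets a robot team agree on a destination without a coordinator. When the targets move, agreement takes time that the robots do not have. A robot that reacts at once to its own target pulls away from its neighbours, and a robot that waits for them falls behind.

Dong, Li, Zhao, Ding and Huang [1] combine a primal–dual iteration with output regulation to coordinate heterogeneous discrete-time linear robots. Their scheme uses one exchange between neighbours per control step, and their theorems concern fixed costs. From simulations on rings they draw two further conclusions. One is that the team tracks optimally wherever and whenever the targets are moved. The other is that the method scales to larger networks. We ask how far *any* protocol can have these properties at one exchange per step.

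We measure performance by the competitive ratio, which compares the team's total cost with that of a clairvoyant central planner on the worst target sequence. Agreement is priced by a quadratic penalty of weight $\beta$, as in [8]. Throughout, the graph is fixed, the costs are smooth and strongly convex, and the robots start from rest. Their models come from a finite catalogue satisfying the assumptions of [1], so unstable and non-minimum-phase robots are allowed.

The contributions are the following.

1. **Every graph (Theorem 1).** Up to constants independent of the graph and of $\beta$, the optimal ratio equals $\max_h\tau_h$. Here $\tau_h$ is the best approximation ratio for a *static* quadratic problem when each robot sees fewer than $h$ hops. Apart from these constants, the robots enter only through the orders of their movement costs.
2. **A protocol whose guarantee is independent of team size (Theorem 2).** For bounded degrees, $\beta\ge1$ and movement orders at most $\nu$, a fixed local recursion has ratio $O(\beta^{\nu/(\nu+1)})$. If the costs stop changing, it converges to the exact penalised optimum from any initialisation.
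3. **The best and worst networks (Theorem 3).** For bounded degrees, $\beta\ge1$ and a common order $\nu$, rings and grids have the largest possible ratio for their diameter, and expanders have the smallest. For single integrators on a ring, the optimum is $\Theta(\min\{N^2,\sqrt\beta\})$. The iteration of [1] has ratio at least $4\beta/9$ there, for every step size that its convergence theorem allows.

Section 2 discusses earlier work and Section 3 states the problem. Section 4 gives the protocols and proofs. Section 5 treats two examples, and Section 6 concludes.

## 2 Related Work

The iteration in [1] goes back to Wang and Elia [2] and to Lei, Chen and Fang [3]. Tang *et al.* [4] also obtain optimal output consensus for discrete-time linear agents. These results concern fixed costs.

For one decision maker with changing costs, Goel *et al.* [5] found the optimal competitive ratio under a squared movement cost. Pan *et al.* [6] bounded the effect of feedback delay. Sabag *et al.* [7] found the optimal ratio in centralised linear-quadratic control by solving a Nehari problem. In these problems, each decision knows everything that earlier decisions knew. This fails in a network.

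Two papers on networks are closest to ours. Bhuyan *et al.* [8] study essentially our cost for single integrators and approach the centralised ratio. They allow nonsmooth costs and changing graphs, but each step contains an inner communication loop whose length grows with $\beta$ and the horizon. Lin *et al.* [9] give upper and lower bounds when each agent has predictions and immediate access to a multi-hop neighbourhood. Neither determines the ratio when information travels one hop per step, and we know of no earlier result that does.

| | Dynamics | Communication per step | Guarantee |
|---|---|---|---|
| [1] | heterogeneous linear | one exchange | convergence for fixed costs |
| [9] | actions chosen directly | multi-hop access, with predictions | near-optimal for large radius and preview |
| [8] | single integrators | inner loop | approaches the centralised ratio |
| **This paper** | heterogeneous linear, finite catalogue | one exchange | upper and lower bounds matching up to constants |

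We use several known tools. The optimality of linear rules in Gaussian quadratic teams is due to Radner [10], and its worst-case form to Gattami *et al.* [11]. Lemma 2 is a version of these results. Second-order diffusion as a way to speed up averaging appears in [12]. The gradient correction in Theorem 2 is analysed by the self-bounding argument of [13]. The filter bank in Theorem 1 is a causal variant of the Littlewood–Paley decomposition.

## 3 Preliminaries

*Notations.* Signals vanish at negative times. We write $\zeta$ for the unit delay, $\Delta=1-\zeta$, and $\|w\|_T^2=\sum_{k=0}^T\|w(k)\|^2$. Kronecker products with $I_q$ are omitted. If $F(\zeta)$ is a rational matrix with no pole in $|\zeta|\le1$, causality and Parseval's identity give

$$\|Fw\|_T\le \max_{|\zeta|=1}\|F(\zeta)\|\;\|w\|_T. \tag{1}$$

### 3.1 Graph Theory

**Assumption 1.** The communication graph is fixed, undirected and connected, with $N\ge2$ nodes.

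Let $d(i,j)$ be the hop distance, $D$ the diameter, and $\mathcal B(v,s)=\{i:d(v,i)\le s\}$. The Laplacian $\mathcal L=(l_{ij})$ satisfies $g^T\mathcal Lg=\sum_{\{i,j\}\in\mathcal E}\|g_i-g_j\|^2$, where $\mathcal E$ is the edge set. Its smallest positive eigenvalue is $\lambda_2$. For an integer $h\ge1$, a matrix $M\in\mathbb R^{N\times N}$ is *$h$-local* if $M_{ij}=0$ whenever $d(i,j)\ge h$.

We call a graph *$C_0$-lattice-like* if it satisfies the standard volume doubling and Poincaré inequalities [14]. That is, for all nodes $v$, integers $s\ge1$ and $g\in\mathbb R^N$,

$$|\mathcal B(v,2s)|\le C_0|\mathcal B(v,s)|,\qquad \min_{c\in\mathbb R}\sum_{i\in\mathcal B(v,s)}(g_i-c)^2\le C_0s^2\sum_{\substack{\{i,j\}\in\mathcal E\\ i,j\in\mathcal B(v,2s)}}(g_i-g_j)^2. \tag{2}$$

Paths and rings satisfy (2) with $C_0=6$, by the Cauchy–Schwarz inequality. Cubic grids and tori satisfy it with a constant depending only on their dimension.

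### 3.2 Optimal Coordination

Robot $i$ has the dynamics of [1], with the input index shifted by one:

$$x_i(k)=A_ix_i(k-1)+B_iu_i(k),\qquad y_i(k)=C_ix_i(k)\in\mathbb R^q,\qquad x_i(-1)=0. \tag{3}$$

It also has an integer *movement order* $\nu_i\ge1$. Order one penalises speed, and order two penalises acceleration.

**Assumption 2.** The tuples $(A_i,B_i,C_i,\nu_i)$ belong to a fixed finite catalogue, known to all robots, whose largest order is $\bar\nu$. For each model, $(A_i,B_i)$ is controllable and $\begin{bmatrix}A_i-I&B_i\\C_i&0\end{bmatrix}$ has full row rank.

At step $k\ge0$, robot $i$ receives a private cost $f_{i,k}$. This function is $m$-strongly convex and $L$-smooth, with $0<m\le L<\infty$. Its minimum value is zero and is attained at the target $r_i(k)$. Nothing relates the costs of different robots or steps. With $Y=\operatorname{col}(y_1,\dots,y_N)$ and weights $\beta,\gamma\ge0$, define

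$$H_k(Y)=\sum_if_{i,k}(y_i)+\beta Y^T\mathcal LY,$$

$$J_T=\sum_{k=0}^TH_k(Y(k))+\sum_i\Big(\|\Delta^{\nu_i}y_i\|_T^2+\gamma\|\Delta^{\nu_i}u_i\|_T^2\Big). \tag{4}$$

Thus $H_k$ is the quadratic penalty form of the consensus-constrained problem in [1].

### 3.3 Problem Formulation

A *protocol* chooses $u_i(k)$ as a measurable function of a shared random seed and of

$$\{f_{j,s}:\ 0\le s\le k-d(i,j)\}.$$

This includes every scheme with one exchange per step, whatever its memory, message size or knowledge of the graph.

Let $J_T^*$ be the infimum of (4) over all inputs, chosen with knowledge of all costs. A protocol is *$\rho$-competitive* if $\mathbb EJ_T\le\rho J_T^*$ for every $T$ and every fixed cost sequence. The infimum of achievable ratios is $\rho^*\ge1$.

We write $a\lesssim b$ if $a\le cb$ for a constant $c$ depending only on the catalogue, $m$, $L$ and $\gamma$. We write $a\asymp b$ if this holds in both directions. Any further dependence is stated. Constants never depend on $N$, $\beta$ or $T$.

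Our answer uses a family of static problems. For $y,r\in\mathbb R^N$ and an integer $h\ge1$, let

$$R_h(y,r)=\operatorname{col}\big(y-r,\ \sqrt\beta\,\mathcal L^{1/2}y,\ \operatorname{diag}(h^{-\nu_i})y\big),\qquad S_h(y,r)=\|R_h(y,r)\|^2.$$

Put $Q_h=\beta\mathcal L+\operatorname{diag}(h^{-2\nu_i})\succ0$. The minimum of $S_h(\cdot,r)$ is attained at $(I+Q_h)^{-1}r$ and equals $S_h^*(r)=r^T(I+Q_h^{-1})^{-1}r$. Define

$$\tau_h=\min_{M\ h\text{-local}}\ \max_{r\ne0}\ \frac{S_h(Mr,r)}{S_h^*(r)}. \tag{5}$$

The objective is coercive in $M$, so a minimiser $M_h$ exists. For $h>D$ every matrix is $h$-local, so $\tau_h=1$.

**Remark 1.** By a Schur complement, $\tau_h$ is the least $t$ for which some $h$-local $M$ satisfies

$$\begin{bmatrix}t(I+Q_h^{-1})^{-1}&(M-I)^T&M^T\\M-I&I&0\\M&0&Q_h^{-1}\end{bmatrix}\succeq0.$$

This semidefinite programme has size $3N$ and involves no time horizon.

The explicit growth rates, but not Theorem 1, need one more assumption.

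**Assumption 3.** We have $\beta\ge1$, and all degrees are at most $\bar d$. There are integers $1\le\nu\le\bar\nu$ and $d_0\ge0$ such that every robot is within $d_0$ hops of a robot $j$ with $\nu_j\le\nu$.

The last condition always holds with $\nu=\bar\nu$ and $d_0=0$. Under Assumption 3, constants may also depend on $\bar d$ and $d_0$.

Join each robot to such a robot $j$ by a path of length at most $d_0$. Each node and edge lies on boundedly many of these paths. Cauchy–Schwarz along the paths therefore gives, for all $g$,

$$\|g\|^2\lesssim\sum_{j:\,\nu_j\le\nu}\|g_j\|^2+g^T\mathcal Lg. \tag{6}$$

## 4 Algorithm Development and Competitive Analysis

### 4.1 High-Level Decision-Making

As in [1], each robot first computes a reference $\xi_i(k)$. We give two reference generators.

**Multiscale generator.** Motion on time scale $h$ leaves time to consult robots about $h$ hops away. We therefore split the targets by time scale and apply $M_h$ at scale $h$. Put $n=\bar\nu+1$, and for $j\ge0$ define the polynomials

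$$a_j(\zeta)=\zeta^{2^j-1}\,2^{-j}\sum_{l=0}^{2^j-1}\zeta^l,\qquad \Phi_j=1-(1-a_j^n)^n,\qquad \psi_j=\Phi_j-\Phi_{j+1}.$$

The reference is

$$\xi=\sum_{j\ge0}\psi_j(\zeta)\,M_{2^j}\,r. \tag{7}$$

Both $\Phi_j$ and $\psi_j$ are divisible by $\zeta^{2^j-1}$. The sum is therefore finite at each time. Since $M_{2^j}$ is $2^j$-local, robot $i$ uses only targets that have had time to reach it.

**Wave generator.** The generator (7) needs the graph and long messages. Under Assumption 3, the following one needs neither. Set

$$\alpha=\tfrac12\beta^{-1/(2\nu+2)},\qquad a=1-\alpha,\qquad P=I-\frac{\mathcal L}{2\bar d},\qquad \varepsilon=\frac1{2(L+4\beta\bar d)}.$$

For $l=1,\dots,\nu$, and with $\delta_i(0)=0$, robot $i$ computes

$$\begin{aligned}
w_i^l(k)&=2a\sum_jP_{ij}w_j^l(k-1)-a^2w_i^l(k-2)+\alpha^2\Big(r_i(k)-\sum_{l'<l}w_i^{l'}(k)\Big),\\
\xi_i(k)&=\sum_{l=1}^\nu w_i^l(k)+\delta_i(k),\\
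\delta_i(k+1)&=\delta_i(k)-\varepsilon\Big(\nabla f_{i,k}(\xi_i(k))+2\beta\sum_jl_{ij}\xi_j(k)\Big).
\end{aligned} \tag{8}$$

It broadcasts $w_i^1,\dots,w_i^\nu$ and $\xi_i$, which its neighbours use at the next step. The first line is a damped wave equation on the graph. The last line removes the steady-state bias.

### 4.2 Control Algorithm for Linear Multi-Robot Systems

The regulator equations in [1] make the robots agree in steady state. Their transients can still differ, and (4) multiplies this disagreement by $\beta$. We therefore give all robots the same response to their references, by solving

$$(\zeta A_i-I)\Psi_i(\zeta)+B_iG_i(\zeta)=0,\qquad C_i\Psi_i(\zeta)=p(\zeta)I \tag{9}$$

with a common scalar polynomial $p$ satisfying $p(1)=1$. At $\zeta=1$ these are the equations of [1]. With $A_i-B_iK_i$ Schur stable, the input is

$$u_i(k)=(G_i\xi_i)(k)-K_i\big(x_i(k-1)-(\Psi_i\xi_i)(k-1)\big). \tag{10}$$

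For signals $\xi$ and $r$, define

$$R(\xi,r)=\operatorname{col}\big(\xi-r,\ \sqrt\beta\,\mathcal L^{1/2}\xi,\ \operatorname{diag}(\Delta^{\nu_i})\xi\big),\qquad E_T(\xi,r)=\|R(\xi,r)\|_T^2.$$

**Lemma 1.** *Under Assumption 2, (9) has a polynomial solution, depending only on the catalogue, such that $(1-\zeta)^{\bar\nu}$ divides $1-p$. For any reference $\xi$, the input (10) gives $J_T\lesssim E_T(\xi,r)$. Conversely, every trajectory satisfies $E_T(Y,r)\lesssim J_T$. Hence*

$$J_T^*\asymp\inf_\eta E_T(\eta,r). \tag{11}$$

*Proof.* Let $\mathcal O_i(\zeta)=\begin{bmatrix}\zeta A_i-I&B_i\\C_i&0\end{bmatrix}$, and let $X_i$ be a right inverse of $\mathcal O_i(1)$. The polynomial $\pi_i=\det(\mathcal O_iX_i)$ satisfies $\pi_i(1)=1$. Let $\pi$ be the product of these polynomials over the catalogue, and put $p=1-(1-\pi)^{\bar\nu}$. Then each $\pi_i$ divides $p$, and $(1-\zeta)^{\bar\nu}$ divides $1-p$. A solution of (9) is

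$$\begin{bmatrix}\Psi_i\\G_i\end{bmatrix}=\frac p{\pi_i}\,X_i\operatorname{adj}(\mathcal O_iX_i)\begin{bmatrix}0\\I\end{bmatrix}.$$

Under (10), the error $\bar x_i=x_i-\Psi_i\xi_i$ obeys

$$\bar x_i(k)=(A_i-B_iK_i)\bar x_i(k-1). \tag{12}$$

From rest it is zero, so $u_i=G_i\xi_i$ and $Y=p\xi$. Since $(1-p)/(1-\zeta)^{\nu_i}$ is a polynomial, (1) gives

$$\|y_i-\xi_i\|_T+\|\Delta^{\nu_i}y_i\|_T+\|\Delta^{\nu_i}u_i\|_T\lesssim\|\Delta^{\nu_i}\xi_i\|_T.$$

The common scalar filter $p$ commutes with $\mathcal L^{1/2}$, so $\|\mathcal L^{1/2}Y\|_T\lesssim\|\mathcal L^{1/2}\xi\|_T$. Both comparisons now follow from

$$\tfrac m2\|y-r_i(k)\|^2\le f_{i,k}(y)\le\tfrac L2\|y-r_i(k)\|^2.\qquad\square$$

### 4.3 Competitive Analysis

The analysis has three parts. Section 4.3.1 determines $\rho^*$ on every graph. Section 4.3.2 analyses the wave generator. Section 4.3.3 evaluates $\rho^*$ on the extreme graph families.

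#### 4.3.1 The optimal ratio on every graph

We first show that nonlinear rules cannot improve on (5), following [10, 11].

**Lemma 2.** *Let $\Theta:\mathbb R^N\to\mathbb R^N$ be measurable, with $\Theta_i(r)$ depending only on the coordinates $r_j$ with $d(i,j)<h$. If $S_h(\Theta(r),r)\le tS_h^*(r)$ for all $r$, then $\tau_h\le t$.*

*Proof.* Let $r$ be a centred Gaussian vector with covariance $\Sigma\succeq0$ of trace one. The hypothesis makes $\Theta(r)$ square integrable. Let $\Pi$ be the orthogonal projection, in $L^2$, onto the span of $r_1,\dots,r_N$.

A linear form that is orthogonal to the coordinates seen by robot $i$ is independent of them and has mean zero. It is therefore orthogonal to $\Theta_i(r)$. So $\Pi\Theta_i$ lies in the span of those coordinates, and $\Pi\Theta=Mr$ for an $h$-local $M$. By linearity, $R_h(Mr,r)=\Pi R_h(\Theta(r),r)$ componentwise. Since $\Pi$ is a contraction,

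$$g(M,\Sigma):=\mathbb E\big[S_h(Mr,r)-tS_h^*(r)\big]\le0.$$

The function $g$ is continuous, convex in $M$ and linear in $\Sigma$, and $\Sigma$ ranges over a compact convex set. The minimax theorem [15] gives

$$\inf_M\max_\Sigma g=\sup_\Sigma\inf_Mg\le0.$$

Thus, for every $\epsilon>0$, some $h$-local $M$ satisfies $S_h(Mr,r)\le tS_h^*(r)+\epsilon\|r\|^2$ for all $r$. The form $S_h^*$ is positive definite, so letting $\epsilon\to0$ proves the claim. $\square$

**Theorem 1.** *Under Assumptions 1 and 2, for every $\beta\ge0$,*

$$\max_{h\ge1}\tau_h\ \lesssim\ \rho^*\ \lesssim\ \max_{j\ge0:\ 2^j\le D}\tau_{2^j}.$$

*In particular, the three quantities agree up to constants depending only on the catalogue, $m$, $L$ and $\gamma$. The deterministic protocol (7), (10) attains the upper bound.*

*Proof. Lower bound.* Take a $\rho$-competitive protocol, fix $h$, and let $T=h-1$. Let $\phi(k)$ be proportional to $\binom{k+\bar\nu}{\bar\nu}$ for $k\ge0$, normalised so that $\|\phi\|_T=1$. For $0\le l\le\bar\nu$, the $l$-th difference of the binomial sequence is $\binom{k+\bar\nu-l}{\bar\nu-l}$. Its norm on $[0,T]$ is of order $h^{\bar\nu-l+1/2}$. Hence

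$$\|\Delta^l\phi\|_T\lesssim h^{-l}.$$

For $r\in\mathbb R^N$, present the costs $f_{i,k}(y)=\frac m2\|y-\phi(k)r_ie\|^2$, where $e\in\mathbb R^q$ is a fixed unit vector. In (11), take $\eta_i(k)=\phi(k)y_i^*e$, where $y^*$ minimises $S_h(\cdot,r)$. This gives $J_T^*\lesssim S_h^*(r)$.

From the protocol's outputs, define

$$\Theta_i(r)=\mathbb E\sum_{k=0}^T\phi(k)\,e^Ty_i(k).$$

Since $T<h$, this depends only on the $r_j$ with $d(i,j)<h$. Write $r(\cdot)$ for the target signal. The Jensen and Cauchy–Schwarz inequalities give

$$\|\Theta-r\|^2\le\mathbb E\|Y-r(\cdot)\|_T^2,\qquad \|\mathcal L^{1/2}\Theta\|^2\le\mathbb E\|\mathcal L^{1/2}Y\|_T^2,\qquad \Theta_i^2\le\mathbb E\|y_i\|_T^2.$$

On $[0,T]$, the inverse of $\Delta$ is $1+\zeta+\dots+\zeta^{h-1}$, which has norm at most $h$. So $\|y_i\|_T\le h^{\nu_i}\|\Delta^{\nu_i}y_i\|_T$. Adding the three estimates and using Lemma 1,

$$S_h(\Theta(r),r)\le\mathbb E\,E_T(Y,r(\cdot))\lesssim\mathbb EJ_T\le\rho J_T^*\lesssim\rho\,S_h^*(r).$$

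Lemma 2 now gives $\tau_h\lesssim\rho$.

*Upper bound.* Let $\tau=\max_{j\ge0}\tau_{2^j}$. This is the maximum in the statement, because $\tau_h\ge1$ with equality for $h>D$. Put $s_j=2^j(1-\zeta)$. On $|\zeta|=1$,

$$|a_j|\le\min\{1,2/|s_j|\},\qquad |1-a_j|\le2|s_j|.$$

It follows that $|\Phi_j|\le2^n|a_j|^n\le4^n|s_j|^{-n}$ and $|1-\Phi_j|\le(2n|s_j|)^n$. Therefore

$$|\psi_j|\lesssim\min\{|s_j|^n,|s_j|^{-n}\}. \tag{13}$$

Also, $(1-\zeta)^n$ divides each $1-\Phi_j$, and hence each $\psi_j$.

By (5), $\|R_{2^j}(M_{2^j}r,r)\|\le\sqrt\tau\,\|R_{2^j}(y,r)\|$ for all vectors $y$ and $r$. Both residuals are linear in $(y,r)$, so there is a matrix $\Gamma_j$ with

$$R_{2^j}(M_{2^j}r,r)=\Gamma_jR_{2^j}(y,r)\quad\text{for all }y,r,\qquad \|\Gamma_j\|\le\sqrt\tau. \tag{14}$$

Indeed, (14) defines $\Gamma_j$ on the range of $R_{2^j}$, and we set it to zero on the orthogonal complement. We apply (14) at each time and in each of the $q$ coordinates.

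The dynamic and static residuals are related by

$$R=Z_jR_{2^j},\qquad Z_j(\zeta)=\operatorname{diag}\big(I,\ I,\ \operatorname{diag}(s_j^{\nu_i})\big).$$

Fix $T$ and any signal $\eta$, and choose $j_0$ with $2^{j_0}-1>T$. Since $\Phi_0=1$, the sum $\sum_{j<j_0}\psi_j=1-\Phi_{j_0}$ acts as the identity on $[0,T]$. The terms of (7) with $j\ge j_0$ vanish there. So on $[0,T]$,

$$R(\xi,r)=\sum_{j<j_0}\psi_jR(M_{2^j}r,r)=F(\zeta)R(\eta,r),\qquad F=\sum_{j<j_0}Z_j\Gamma_j\,(\psi_jZ_j^{-1}).$$

Each $\psi_jZ_j^{-1}$ is a polynomial matrix, so (1) applies to $F$. For $|\zeta|=1$ and $\zeta\ne1$,

$$\|Z_j\|\,\|Z_j^{-1}\|\le\max\{|s_j|,|s_j|^{-1}\}^{\bar\nu}.$$

Since $n=\bar\nu+1$, (13) yields

$$\|F(\zeta)\|\lesssim\sqrt\tau\sum_{j\ge0}\min\{|s_j|,|s_j|^{-1}\}\le4\sqrt\tau.$$

The last step uses $|s_{j+1}|=2|s_j|$, and the bound extends to $\zeta=1$ by continuity. Thus $E_T(\xi,r)\lesssim\tau E_T(\eta,r)$ for every $\eta$. Lemma 1 gives $J_T\lesssim\tau J_T^*$. $\square$

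**Remark 2.** The proof of $\rho^*\asymp\max_h\tau_h$ uses only that $\mathcal L\succeq0$ and that the delays $d(i,j)$ are nonnegative integers. It therefore applies to any positive semidefinite coupling matrix and any fixed delay pattern. With $d\equiv0$, every $\tau_h$ equals one, so a centralised online controller has ratio $O(1)$ uniformly in $\beta$ and $N$. All the growth found below is caused by the communication delays.

#### 4.3.2 A guarantee independent of team size

**Theorem 2.** *Under Assumptions 1–3, the protocol (8), (10) satisfies*

$$J_T\lesssim\beta^{\nu/(\nu+1)}J_T^*$$

*for all $T$ and all cost sequences. If the costs are eventually constant in time, then $Y(k)$ converges geometrically to the minimiser of the final stage cost $H$. This convergence holds from arbitrary initial robot and controller states.*

*Proof.* Let $w=\sum_lw^l$. The first line of (8) gives

$$w=\mathcal Kr,\qquad \mathcal K=I-(I-W)^\nu,\qquad W=\alpha^2(I-2a\zeta P+a^2\zeta^2I)^{-1}.$$

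*Filter estimates.* Consider an eigenspace of $\mathcal L$ with eigenvalue $\lambda\in[0,2\bar d]$. Write $\lambda=2\bar d(1-\cos\theta)$ with $\theta\in[0,\pi/2]$, so that $\lambda\le2\bar d\sin^2\theta$. On this eigenspace,

$$W=\frac{\alpha^2}{b_+b_-},\qquad b_\pm=1-a\zeta e^{\pm\mathrm i\theta},$$

which has no pole in $|\zeta|\le1$. Let $|\zeta|=1$ and $b_*=\max\{|b_+|,|b_-|\}$. Then $|b_\pm|\ge\alpha$, and $|b_+-b_-|=2a\sin\theta$ gives $b_*\ge a\sin\theta$. Since $a\ge\frac12$, we obtain $|W|\le1$ and $\sqrt\lambda\,|W|\lesssim\alpha$. As $|\mathcal K|\le2^\nu|W|$,

$$|\mathcal K|\lesssim1,\qquad \sqrt\lambda\,|\mathcal K|\lesssim\alpha. \tag{15}$$

Next, $b_+b_-=(1-a\zeta)^2+a\zeta\lambda/\bar d$. Hence

$$1-W=(1-\zeta)U+\sqrt\lambda\,V,\qquad U=\frac{a(1-a\zeta+\alpha)}{b_+b_-},\qquad V=\frac{a\zeta\sqrt\lambda}{\bar d\,b_+b_-}.$$

We have $|1-a\zeta|\le\frac12|b_++b_-|+a(1-\cos\theta)\le2b_*$ and $|b_+b_-|\ge\alpha b_*$. So $|U|\le3/\alpha$ and $|V|\lesssim1/\alpha$. Expanding the $\nu$-th power gives

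$$1-\mathcal K=(1-\zeta)^\nu U^\nu+\sqrt\lambda\,\tilde V,\qquad |U^\nu|+|\tilde V|\lesssim\alpha^{-\nu}, \tag{16}$$

where $\tilde V$ is rational with no pole in $|\zeta|\le1$.

*The cost of $w$.* Fix any signal $\eta$, and write $E=E_T(\eta,r)$. Applying (6) to $\Delta^\nu\eta(k)$ and using $\beta\ge1$ gives $\|\Delta^\nu\eta\|_T^2\lesssim E$. Also $\|\mathcal L^{1/2}\eta\|_T^2\le E$. Now

$$w-r=(\mathcal K-I)(r-\eta)-(I-\mathcal K)\eta,\qquad \mathcal L^{1/2}w=\mathcal L^{1/2}\mathcal K(r-\eta)+\mathcal K\mathcal L^{1/2}\eta.$$

By (1), (15) and (16),

$$\sum_{k=0}^TH_k(w(k))\lesssim(\alpha^{-2\nu}+\beta\alpha^2)E\lesssim\beta^{\nu/(\nu+1)}E. \tag{17}$$

*The correction.* Let $g(k)=\nabla H_k(\xi(k))$, so that $\delta(k+1)=\delta(k)-\varepsilon g(k)$. The function $H_k$ is nonnegative and $(2\varepsilon)^{-1}$-smooth, which gives $\varepsilon\|g(k)\|^2\le H_k(\xi(k))$. Convexity gives $g(k)^T\delta(k)\ge H_k(\xi(k))-H_k(w(k))$. Therefore

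$$\|\delta(k+1)\|^2\le\|\delta(k)\|^2-\varepsilon H_k(\xi(k))+2\varepsilon H_k(w(k)).$$

Summing from $\delta(0)=0$ shows that $\sum_{k\le T}H_k(\xi(k))\le2\sum_{k\le T}H_k(w(k))$. With (17), this bounds the first two terms of $E_T(\xi,r)$. For the third, use

$$\|\Delta^{\nu_i}\xi_i\|_T\le\|\Delta^{\nu_i}\eta_i\|_T+2^{\nu_i}\big(\|\xi_i-r_i\|_T+\|r_i-\eta_i\|_T\big).$$

So $E_T(\xi,r)\lesssim\beta^{\nu/(\nu+1)}E$, and Lemma 1 gives the competitive bound.

*Convergence.* Once the costs are constant, the stable recursion for $w$ converges geometrically from any state. Moreover,

$$\xi(k+1)=\xi(k)-\varepsilon\nabla H(\xi(k))+w(k+1)-w(k).$$

The gradient step is a contraction with factor $1-\varepsilon m$, and its fixed point minimises $H$. Hence $\xi(k)$ converges geometrically to that point. By (12) and $p(1)=1$, so does $Y(k)$. $\square$

#### 4.3.3 The best and worst networks

**Theorem 3.** *Let Assumptions 1–3 hold with $\nu=\min_i\nu_i$. Then*

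$$\min\{D,\log2\beta\}^{2\nu}\ \lesssim\ \rho^*\ \lesssim\ \min\{D^{2\nu},\beta^{\nu/(\nu+1)}\}. \tag{18}$$

*Both bounds are attained:*

*(a) On every $C_0$-lattice-like graph, $\rho^*\asymp\min\{D^{2\nu},\beta^{\nu/(\nu+1)}\}$, with constants depending also on $C_0$.*

*(b) On every graph with $\lambda_2\ge\lambda_0>0$, $\rho^*\asymp\min\{D,\log2\beta\}^{2\nu}$, with constants depending also on $\lambda_0$.*

*Proof. Upper bound in (18).* By (6) and $\beta\ge1$, we have $\lambda_{\min}(Q_h)\gtrsim h^{-2\nu}$. Taking $M=0$ in (5) gives

$$\tau_h\le1+\lambda_{\min}(Q_h)^{-1}\lesssim h^{2\nu}. \tag{19}$$

Theorem 1 then gives $\rho^*\lesssim D^{2\nu}$, and Theorem 2 gives the other bound.

*Two tests.* Write $M=M_h$. We have $S_h^*(\mathbf 1)\le S_h(\mathbf 1,\mathbf 1)\le Nh^{-2\nu}$ and $S_h^*(r)\le S_h(0,r)=\|r\|^2$. Hence

$$\|M\mathbf 1-\mathbf 1\|^2\le\tau_hNh^{-2\nu},\qquad \beta\|\mathcal L^{1/2}Mr\|^2\le\tau_h\|r\|^2. \tag{20}$$

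So a good local matrix must follow a common target and must also smooth every other target. We show that these requirements conflict.

*Lower bound in (18).* Put $b=\bar d+1$ and

$$h=\big\lfloor\min\{D/2,\ \log\beta/(4\log b)\}\big\rfloor.$$

If $h=0$, the claim follows from $\rho^*\ge1$. Otherwise, by Theorem 1, it suffices to prove $\tau_h\gtrsim h^{2\nu}$.

Suppose that $\tau_h\le h^{2\nu}/4$. By (20), some row of $M$ has sum at least $1/2$. This row has at most $b^h$ nonzero entries, so $M_{ij}\ge b^{-h}/2$ for some $i,j$ with $d(i,j)<h$. Since $h\le D/2$, some node $v$ has $d(v,j)=h$, and then $M_{vj}=0$. Column $j$ thus falls from $M_{ij}$ to zero along a path of at most $2h$ edges. Taking $r$ to be the $j$-th unit vector in (20) gives

$$\tau_h\ge\frac{\beta b^{-2h}}{8h}\ge\frac{b^{2h}}{8h}\gtrsim h^{2\nu}.$$

*Part (a).* Let $h=\lfloor\min\{D/10,\beta^{1/(2\nu+2)}\}\rfloor$. Again we may assume $h\ge1$. Choose a maximal set $\mathcal X$ of nodes with pairwise distances greater than $24h$. For $v\in\mathcal X$, the balls $\mathcal B(v,12h)$ are disjoint and the balls $\mathcal B(v,24h)$ cover the graph. By doubling, the set $\mathcal U=\bigcup_{v\in\mathcal X}\mathcal B(v,h)$ has $|\mathcal U|\ge C_0^{-5}N$.

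Let $r$ be the indicator of $\bigcup_{v\in\mathcal X}\mathcal B(v,2h)$, and put $g=Mr$. For each $v\in\mathcal X$, choose $v'$ with $d(v,v')=5h$. Such a node exists because $5h\le D/2$. Since $M$ is $h$-local,

$$g=M\mathbf 1\ \text{ on }\mathcal B(v,h),\qquad g=0\ \text{ on }\mathcal B(v',h).$$

Both balls lie in $\mathcal B(v,6h)$. Also $\mathcal B(v,h)\subset\mathcal B(v',6h)$, so $|\mathcal B(v,h)|\le C_0^3|\mathcal B(v',h)|$.

Let $c$ be the mean of $g$ on $\mathcal B(v,6h)$, and put $\sigma_v=\sum_{i\in\mathcal B(v,6h)}(g_i-c)^2$. Then $c^2|\mathcal B(v',h)|\le\sigma_v$, and so

$$\sum_{i\in\mathcal B(v,h)}(M\mathbf 1)_i^2\le2\sigma_v+2c^2|\mathcal B(v,h)|\le2(1+C_0^3)\sigma_v.$$

Apply the Poincaré inequality to each $\sigma_v$, sum over the disjoint balls, and use (20):

$$\sum_{i\in\mathcal U}(M\mathbf 1)_i^2\lesssim h^2g^T\mathcal Lg\le\frac{h^2\tau_hN}{\beta}.$$

It follows that

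$$N\lesssim|\mathcal U|\le2\sum_{i\in\mathcal U}(M\mathbf 1)_i^2+2\|M\mathbf 1-\mathbf 1\|^2\lesssim\tau_hN\Big(\frac{h^2}\beta+h^{-2\nu}\Big).$$

Our choice of $h$ gives $h^2/\beta\le h^{-2\nu}$, so $\tau_h\gtrsim h^{2\nu}$. Theorem 1 and (18) prove (a).

*Part (b).* Let $h_0=\lceil(\bar d/\lambda_0)\log(2\bar d\beta)\rceil$. For $h\le h_0$, (19) gives $\tau_h\lesssim(\log2\beta)^{2\nu}$. For $h>h_0$, the matrix $M=P^{h_0}$ is $h$-local and commutes with $\mathcal L$. It satisfies

$$\|M\|\le1,\qquad \beta\|\mathcal L^{1/2}M\|^2\le1,\qquad \|(I-M)y\|^2\le y^T\mathcal Ly/\lambda_0.$$

For any $y$ and $r$, it follows that

$$\|Mr-y\|\le\|r-y\|+\lambda_0^{-1/2}\|\mathcal L^{1/2}y\|,\qquad \sqrt\beta\,\|\mathcal L^{1/2}Mr\|\le\|r-y\|+\sqrt\beta\,\|\mathcal L^{1/2}y\|.$$

Since $\beta\ge1$ and $h^{-\nu_i}\le1$, these give $S_h(Mr,r)\lesssim S_h(y,r)$, and so $\tau_h\lesssim1$. Theorem 1 yields $\rho^*\lesssim(\log2\beta)^{2\nu}$. Together with (18), this proves (b). $\square$

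## 5 Case Studies

Both examples are analytical. We report no simulations or hardware experiments.

**Case A: the ring of [1].** Take $N\ge3$ single integrators on a ring, with $\nu_i=1$, $\gamma=0$, $\beta\ge1$ and $f_{i,k}(y)=\|y-r_i(k)\|^2$. Theorem 3 gives

$$\rho^*\asymp\min\{N^2,\sqrt\beta\}.$$

For $N\ge\beta^{1/4}$, the wave generator attains this order with two broadcast vectors, the same number as in [1].

Now run the primal–dual iteration of [1] with a step size $0<b<1/(2\lambda)$, as its theorem requires, where $\lambda=\lambda_{\max}(\mathcal L)\in[3,4]$. Along a top eigenvector, the transfer function from target to output is

$$\frac{2b(z-1)}{\chi(z)},\qquad \chi(z)=(z-1)^2+b(\lambda+2)(z-1)+b^2\lambda^2.$$

It is stable, since $\chi(\pm1)>0$ and $0<\chi(0)<1$. Choose $|z|=1$ with $|z-1|=b\lambda$. Then

$$(z-1)+\frac{b^2\lambda^2}{z-1}=2\operatorname{Re}(z-1)=-b^2\lambda^2,$$

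so the gain is $2/(\lambda+2-b\lambda^2)\ge2/(\lambda+2)$. Let the targets oscillate along this eigenvector at this frequency. The planner can stay at the origin and pay $\|r\|_T^2$. As $T\to\infty$, the disagreement cost alone gives a ratio of at least

$$\frac{4\beta\lambda}{(\lambda+2)^2}\ge\frac{4\beta}9.$$

The rule $y_i=r_i$, which uses no communication, already has ratio $O(\beta)$. The iteration of [1] was designed for fixed targets, and on moving targets it does not improve on this order.

Smoothness cannot be dropped from the $\sqrt\beta$ law. On an even ring with $q=1$ and $T=0$, give the odd robots the cost $\frac m2y^2$ and the even robots the cost $\frac L2(y-1)^2$. An odd robot cannot distinguish this from an instance with $J_0^*=0$, so a finite ratio forces it to stay at zero. The team then pays at least $\min\{L/4,\beta\}$ per pair of robots. The planner pays at most $2+m/2$ per pair by moving everyone to one. So for fixed $m$ and $L\ge4\beta$, every protocol has ratio $\Omega(\beta)$.

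**Case B: a mixed fleet.** Take a square grid with $D\ge\beta^{1/4}$ and $\beta\ge1$. If every robot pays for acceleration, Theorem 3 gives $\rho^*\asymp\beta^{2/3}$. If robots that pay for speed are placed at bounded spacing, it gives $\rho^*\asymp\beta^{1/2}$. In a well-mixed fleet, the lowest movement order sets the exponent, because those robots also restrain the planner.

## 6 Conclusions

For linear robots from a finite catalogue, started from rest and facing smooth strongly convex costs, we have determined the price of communicating one hop per step on every fixed connected graph, up to constant factors. The dynamic team problem reduces to static local approximation, with time scale $h$ matched to $h$ hops. For bounded degrees, the scalability suggested in [1] is achievable: a protocol with a few vectors per message has a ratio independent of team size. On large rings and grids, however, every protocol loses a power of the coupling weight, and this protocol attains the best exponent.

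The exact constants remain open. So do the corresponding results for changing graphs, saturated inputs and infinite catalogues.
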